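# Learning Polynomial Threshold Functions Below the Malicious Noise Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning with malicious noise, an adversary supplies an $\eta$-fraction of the training examples. Error $\Omega(\eta)$ is then unavoidable, however large the training set. We ask what it takes to reach error $\varepsilon\ll\eta$: how many trusted examples, or how long a list of hypotheses?

We determine the dependence on the dimension for degree-$q$ polynomial threshold functions over the $d$-dimensional Gaussian distribution. This class has $\Theta(d^q)$ parameters. Yet for every fixed $0<\eta<1/2$ and every fixed small $\varepsilon$, the number of trusted examples needed is $\Theta(d^{\lfloor q/2\rfloor})$, and the optimal list size is $\exp(\Theta(d^{\lfloor q/2\rfloor}))$. For halfspaces, neither depends on $d$. We also give a learner that runs in $\mathrm{poly}(d)$ time and uses $\widetilde O(d^{q/2})$ trusted examples, or $O(1)$ for halfspaces. These results rest on a geometric theorem: the signs of a degree-$q$ polynomial on any set of constant Gaussian measure leave only $O(d^{\lfloor q/2\rfloor})$ bits of uncertainty about it, at any constant accuracy.

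## 1 Introduction

Training data often comes from sources that an adversary can write to. The classical model for this is *malicious noise* [Val85], in which each example is adversarial with probability $\eta$. Kearns and Li [KL93] showed that this imposes a floor of $\Omega(\eta)$ on the error, because the adversary can make two nearby targets produce identical data. A long line of work has designed learners that approach this floor.

To go below it, the learner needs some help. Charikar, Steinhardt and Valiant [CSV17] studied two kinds: permission to output a *list* of hypotheses, and access to a few *trusted* examples (the semi-verified model). They asked how the amount of trusted data required depends on the learning task. They also noted that their general bound is essentially vacuous for linear classification with Gaussian inputs. We study their question for halfspaces and, more generally, for polynomial threshold functions (PTFs):

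> *How many trusted examples are needed to learn an accurate classifier from a large poisoned training set?*

One option is to discard the poisoned data and pay for $\Theta(d^q)$ trusted examples. Running a robust learner first does not improve the exponent. Such a learner confines the target to a ball of radius about $\eta$, and this ball can contain $\exp(\Omega(d^q))$ PTFs at pairwise distance $\Omega(\eta)$. To our knowledge, no $o(d^q)$ bound was known, even for $q=1$.

### 1.1 Our Results

Let $\gamma=N(0,I_d)$. A degree-$q$ PTF is a function $f=\operatorname{sign}(p)$, where $p$ is a nonzero polynomial of degree at most $q$. The distance between two classifiers is the $\gamma$-measure of the set where they differ. The error of a hypothesis is its distance to the target.

**Definition 1.1 (Malicious noise).** In a training set with noise rate $\eta$, each example is independently *clean* with probability $1-\eta$, meaning that it is $(x,f(x))$ with $x\sim\gamma$. An adversary chooses the other examples after seeing all the clean ones. A *trusted* example is an additional, independent clean example.

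Our first result identifies the exponent of the dimension. Constants $c,C>0$ depend only on $q$.

**Theorem 1.2** (see Sections 4.3 and 4.4). *Let $0<\eta<1/2$ and $0<\varepsilon\le 1/2$, and put $K=((\tfrac12-\eta)\varepsilon)^{-C}$. Given $d^qe^K$ examples with noise rate $\eta$, an (inefficient) learner outputs a list of*
$$\exp\big(Kd^{\lfloor q/2\rfloor}\big)$$
*PTFs that, with probability $0.99$, contains one of error at most $\varepsilon$. Given also $Kd^{\lfloor q/2\rfloor}$ trusted examples, it outputs a single such PTF.*

*Conversely, let $q\ge2$, $\varepsilon\le c\eta$ and $d\ge C$. Then lists of size $\exp(cd^{\lfloor q/2\rfloor})$ are necessary, and a learner that outputs one hypothesis needs $cd^{\lfloor q/2\rfloor}/\eta$ trusted examples. This holds for training sets of every size.*

So at fixed $\eta$ and $\varepsilon$, halfspaces need $O(1)$ trusted examples, quadratics and cubics need $\Theta(d)$, and quartics and quintics need $\Theta(d^2)$. The noise model matters. If $\eta=1/2$, or if the adversary may instead *flip* an $\eta$-fraction of the labels, then $\Omega(d^q)$ trusted examples are necessary (Lemma 4.7).

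Our second result is algorithmic.

**Theorem 1.3** (see Section 5). *Fix $q$, $\eta<1/2$ and $\varepsilon>0$. There is a $\mathrm{poly}(d)$-time algorithm that takes $\mathrm{poly}(d)$ examples with noise rate $\eta$ and $\widetilde O(d^{q/2})$ trusted examples, and with probability $0.99$ outputs a degree-$q$ PTF of error at most $\varepsilon$. For $q=1$ it uses $O(1)$ trusted examples.*

The trusted sample size is optimal in $d$ for $q=1$, and up to logarithms for every even $q$. For odd $q\ge3$ it exceeds the optimum by a factor $\widetilde O(\sqrt d)$, and we leave this gap open. We make no claim of optimality in $\eta$ and $\varepsilon$. In particular, the constants in Theorem 1.3, including the exponent of the running time, grow very quickly.

### 1.2 Related work

Efficient learners with malicious noise were given for halfspaces in [KLS09, ABL17], and for Gaussian PTFs, under stronger noise, in [DKS18, DKK+24]. Blanc [Bla26] recently obtained the optimal error $\eta/(2(1-\eta))$ using randomized hypotheses, and [KSTV26] studies when optimal error rates can be attained efficiently. All of these guarantees lie above the $\Omega(\eta)$ floor.

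List-decodable learning originates in [BBV08, CSV17]. Semi-verified learning from crowds is studied in [MV18, ZS23]. The closest work is that of Chen, Compton, Kane and Li [CCKL25], who obtain arbitrarily accurate lists of dimension-free size for the mean of an identity-covariance Gaussian, using Sudakov's inequality. We use two of their devices: passing to finite samples through a VC class of intersections, and extracting directions from filtered Hermite moment tensors.

Our regular tensors are the eigenregular tensors of De and Servedio [DS14]. The principle that they behave like fresh Gaussian variables comes from [NP05, DS14], and Kane [Kan12] gives a related decomposition of polynomials. We prove the statements we need directly.

## 2 Preliminaries

Throughout, $k=\lfloor q/2\rfloor$. Constants $c,C$ may change between occurrences, and $c_t,C_t$ may also depend on $t$. We write $\|\cdot\|$ for the Euclidean norm of a tensor and the Gaussian $L^2$ norm of a function, $\|\cdot\|_r$ for the $L^r$ norm, and $|\cdot|$ for the length of a vector. A *unit polynomial* has degree at most $q$ and norm $1$.

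Let $H_j(x)$ be the Hermite tensor of order $j$. Every polynomial has an expansion $F=\sum_j\langle F_j,H_j\rangle/\sqrt{j!}$ with symmetric tensors $F_j$, and $\|F\|^2=\sum_j\|F_j\|^2$. For symmetric tensors, $w\otimes_b u$ denotes contraction along $b$ indices; it is zero if either order is below $b$. For symmetric $u$ of order $b$, put $\partial_u=\sum u_{i_1\dots i_b}\partial_{i_1}\cdots\partial_{i_b}$. Then
$$\|\partial_uF\|^2=\sum_{j\ge b}\frac{j!}{(j-b)!}\,\|F_j\otimes_b u\|^2. \tag{1}$$

A *flattening* of a tensor is the matrix obtained by dividing its indices into row indices and column indices. It is *proper* if both groups are nonempty.

**Definition 2.1.** A symmetric tensor $u$ is *$\delta$-regular* if $\|u\|\le1$ and each proper flattening has operator norm at most $\delta$. For order one, the second condition is vacuous.

**Fact 2.2** (see [Jan97, CW01]). *Let $F$ be a polynomial of degree at most $t$ with values in a Euclidean space.*

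1. *For $r\ge2$, $\|F\|_r\le r^{t/2}\|F\|$. Hence $\Pr[|F|>s\|F\|]\le C_t\exp(-c_ts^{2/t})$.*
2. *If $F$ is real-valued and nonzero, then $\Pr[|F|\le\theta\|F\|]\le C_t\theta^{1/t}$.*
3. *If $x,y\sim\gamma$ have correlation $\omega\in[0,1]$, then $\mathbb E|F(x)-F(y)|^2\le2t(1-\omega)\|F\|^2$.*

**Fact 2.3** (Sudakov's inequality and its dual; see [LT91, §3.3]). *Let $G$ be a standard Gaussian vector in a Euclidean space.*

1. *If $v_1,\dots,v_L$ are $\varepsilon$-separated, then $\varepsilon\sqrt{\log L}\le C\,\mathbb E\max_i\langle v_i,G\rangle$.*
2. *For any seminorm $\|\cdot\|_*$, the Euclidean unit ball can be partitioned into at most $\exp(C(\mathbb E\|G\|_*)^2/\delta^2)$ sets of $\|\cdot\|_*$-diameter at most $\delta$.*

**The empirical measure.** When discussing a training set of size $n\ge C/\alpha^2$, we put $\alpha=\frac12-\eta$ and $N=\lceil(1+\alpha)n/2\rceil$. With probability $0.999$, at least $N$ examples are clean. Let $\hat\gamma$ be the empirical distribution of the first $N$ clean points, and let $\nu$ give mass $1/N$ to every labeled training example. Then $\nu$ dominates the correctly labeled version of $\hat\gamma$, and
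$$\nu(\mathbb R^d\times\{\pm1\})\le\frac2{1+\alpha}\le2-\alpha. \tag{2}$$

## 3 Technical overview

### 3.1 Information-theoretic bound

Suppose the training set is infinite. Wherever two plausible targets disagree, both labels must appear with density at least $(1-\eta)\gamma$. This can happen on a set of measure at most $\eta/(1-\eta)<1$. So *all* plausible targets agree on one set of constant measure, and our task is to count PTFs with this property.

**Why half the degree.** If $u$ is regular of order $b$, then $U=\langle u,H_b\rangle$ behaves like an extra Gaussian variable. When $b\le q/2$, the polynomial $p$ can contain $U^2$, and so can depend on $U$ while staying positive. This freedom gives the lower bound.

When $b>q/2$, there is no room for $U^2$, so $p$ is affine in $U$. Pushing $U$ far enough in the right direction makes $p$ negative with probability close to one. On the other hand, an average of many orthogonal pushes barely changes the Gaussian measure. Hence only boundedly many orthogonal $u$ of high order can matter to polynomials that are all positive on a large set. We collect them in a *dictionary*.

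**Peeling.** A general tensor is not regular, but we can remove regular factors from it one order at a time. This shows that $p$ is approximately determined by two kinds of tests: contractions with the dictionary, and products of three tensors of order at most $k$. These tests have squared Gaussian width $O(d^k)$, and the dual Sudakov inequality gives the list.

### 3.2 Efficient learning

The filtered Hermite moments of the examples with the rarer label serve as a dictionary. Indeed, a push that makes $p$ negative must noticeably increase the average of their low-degree density. We then run gradient descent on the logistic loss using trusted examples. We cannot afford to estimate the whole gradient. By the peeling argument, however, one of our tests detects it, and spectral methods find a subspace of dimension $O(d^k)$ in which to descend.

## 4 Information-theoretic bound

Call a family of unit polynomials *$(\alpha,L)$-agreeing* if the signs of any $L$ of its members, repetitions allowed, all coincide on a set of measure at least $\alpha$.

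**Theorem 4.1.** *Let $\alpha,\varepsilon\in(0,1/2]$ and $K=(\alpha\varepsilon)^{-C}$. Every $(\alpha,\lceil e^K\rceil)$-agreeing family $T$ has a subfamily $T'$ of size at most $\exp(Kd^k)$ such that the PTF of each member of $T$ is within distance $\varepsilon$ of the PTF of a member of $T'$.*

### 4.1 Warm-up: homogeneous halfspaces

**Proposition 4.2.** *Let $\eta\le c$. If $L$ homogeneous halfspaces are pairwise $\varepsilon$-far and coincide outside a set of measure $\eta$, then $\log L\le C\eta^2/\varepsilon^2$. This is tight for $\varepsilon\le c\eta$ and $d\ge\eta^2/\varepsilon^2$.*

*Proof.* After a rotation and rescaling, the normals are $e_1+v_i$, where $v_1=0$, $v_i\perp e_1$, $|v_i|\le4\eta$, and the $v_i$ are $\varepsilon$-separated. Let $Z=\max_i\langle v_i,x\rangle\ge0$. The signs do not coincide when $-Z<x_1<0$, so $\mathbb E\min(Z,1)\le5\eta$. Thus $Z$ has median at most $10\eta$. Since $Z$ is $4\eta$-Lipschitz, $\mathbb EZ\le C\eta$. Now apply Fact 2.3(1).

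For tightness, let $l=\lfloor c\eta^2/\varepsilon^2\rfloor$. Take $2^l$ vectors $v_i$ at pairwise distance at least $C\varepsilon/2$ in an $l$-dimensional ball of radius $C\varepsilon$. The signs coincide outside a set of measure $C\varepsilon\sqrt l\le\eta$. ∎

### 4.2 Our result: arbitrary degree

We state two lemmas, deduce Theorem 4.1, and then prove the lemmas. The first limits the number of high-order directions that matter.

**Lemma 4.3.** *Let $\alpha,\varepsilon\in(0,1/2]$, $k<b\le q$, $\delta\le(\alpha\varepsilon)^C$ and $L\ge\exp((\alpha\varepsilon)^{-C})$. For $i\le L$, let $p^{(i)}$ be a unit polynomial and $u^{(i)}$ a $\delta$-regular tensor of order $b$, such that*
$$\|\partial_{u^{(i)}}p^{(i)}\|\ge\varepsilon,\qquad|\langle u^{(i)},u^{(j)}\rangle|\le\delta\quad(i\ne j).$$
*Then the set on which the signs of all the $p^{(i)}$ coincide has measure less than $\alpha$.*

A *dictionary* $\mathcal D$ is a finite set of symmetric tensors of norm at most $1$ and arbitrary orders. For a symmetric tensor $A$ of order $j$, define
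$$|A|_{\mathcal D}=\max_{w\in\mathcal D,\ b>k}\|w\otimes_bA\|,\qquad|A|_3=\sup\,\langle A,r_1\otimes r_2\otimes r_3\rangle.$$
The supremum is over unit tensors whose orders lie in $\{0,\dots,k\}$ and sum to $j$. Empty maxima and suprema are zero. For a polynomial $\rho$ of degree at most $q$, put
$$\|\rho\|_*=\max_j\max\{|\rho_j|_{\mathcal D},|\rho_j|_3\}.$$
We say that $\mathcal D$ *$(b,\varepsilon,\delta)$-controls* $p$ if $\|\partial_up\|<\varepsilon$ for every $\delta$-regular $u$ of order $b$ with $|u|_{\mathcal D}\le\delta$. Enlarging $\mathcal D$ or decreasing $\delta$ preserves this property.

**Lemma 4.4 (Peeling).** *There is $c_0=c_0(q)>0$ with the following property. Let $\delta_{q+1}=\varepsilon\le1/2$. For $b=q,\dots,k+1$, let $\varepsilon_b=c_0\delta_{b+1}^3$ and $0<\delta_b\le\varepsilon_b$. Suppose that $\mathcal D$ $(b,\varepsilon_b,\delta_b)$-controls a unit polynomial $p$ for each such $b$. Then for every $\rho$ of degree at most $q$,*
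$$\|\rho\|\le1\ \text{ and }\ \|\rho\|_*\le\delta_{k+1}\quad\Longrightarrow\quad|\langle p,\rho\rangle|\le\varepsilon.$$

**Concluding Theorem 4.1.** Use the parameters of Lemma 4.4 with $\delta_b=(\alpha\varepsilon_b)^C$. All of them are at least a fixed power of $\alpha\varepsilon$.

For each $b$, greedily choose $\delta_b$-regular tensors $u$ of order $b$, subject to two conditions: $\|\partial_up\|\ge\varepsilon_b$ for some $p\in T$, and $|\langle u,w\rangle|\le\delta_b$ for every earlier choice $w$ of order $b$. By Lemma 4.3, this stops within $\exp((\alpha\varepsilon)^{-C})$ steps, provided $K$ is large enough. Let $\mathcal D$ consist of all the chosen tensors. Because the process has stopped, $\mathcal D$ $(b,\varepsilon_b,\delta_b)$-controls every $p\in T$.

Let $G$ be a standard Gaussian element of the space of polynomials of degree at most $q$. The inner product of $G_j$ with any unit tensor has variance at most $1$. Taking constant-radius nets of the three spheres gives $\mathbb E|G_j|_3\le Cd^{k/2}$. Also, $\|w\otimes_bG_j\|$ is a $1$-Lipschitz function of $G$, with second moment at most $d^{j-b}\le d^k$. By Gaussian concentration,
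$$(\mathbb E\|G\|_*)^2\le C\big(d^k+\log(1+|\mathcal D|)\big).$$
Fact 2.3(2) now partitions $T$ into $\exp((\alpha\varepsilon)^{-C}d^k)$ parts of $\|\cdot\|_*$-diameter at most $\delta_{k+1}$.

Let $p,p'$ lie in the same part, and put $\rho=(p-p')/2$. Applying Lemma 4.4 to both gives $\|p-p'\|^2=2\langle p-p',\rho\rangle\le4\varepsilon$. Therefore
$$\Pr[\operatorname{sign}p\ne\operatorname{sign}p']\le\Pr[|p|\le\varepsilon^{1/4}]+\Pr[|p-p'|\ge\varepsilon^{1/4}]\le C\varepsilon^{1/(4q)}.$$
Keep one member of each part, and replace $\varepsilon$ by $c\varepsilon^{4q}$. ∎

#### 4.2.1 Proof of Lemma 4.3

Let $y,z\sim\gamma$ be independent, let $\tau\in(0,1/2]$, and let $u$ be symmetric of order $b\le q$. Define
$$x=\sqrt{1-\tau}\,y+\sqrt\tau\,z,\qquad V(y)=u\otimes_{b-1}H_{b-1}(y)\in\mathbb R^d,\qquad\kappa=(1-\tau)^{(b-1)/2}.$$
Then $x\sim\gamma$, $\mathbb E|V|^2=(b-1)!\|u\|^2$ and $\kappa\ge2^{-q}$. The next lemma, proved in Appendix A.1, says that moving along $V$ acts on polynomials like an exponential of $\partial_u$.

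**Lemma 4.5.** *Let $u,u'$ be $\delta$-regular of order $b$, with vector fields $V,V'$.*

1. *For every polynomial $F$ of degree at most $t$ and every $s\ge1$,*
$$\Big\|\sup_{|\lambda|\le s}\Big|F(x+\lambda V(y))-\sum_{l\ge0}\frac{(\lambda\kappa)^l}{l!}\partial_u^lF(x)\Big|\Big\|\le C_t\,s^t\delta\|F\|.$$
2. $\big\|\langle V,V'\rangle-(b-1)!\langle u,u'\rangle\big\|\le C\delta$.

We use this to construct the push.

**Lemma 4.6.** *Given $\alpha,\varepsilon\in(0,1/2]$, there are $\tau$ and $s,R\ge1$ with $B:=sR/\sqrt\tau\le(\alpha\varepsilon)^{-C}$ for which the following holds. Let $p$ be a unit polynomial, and let $u$ be $\delta$-regular of order $b>k$, with $\delta\le(\alpha\varepsilon)^C$. Suppose that $g=\partial_up$ has $\|g\|\ge\varepsilon$. Put*
$$\sigma(y)=\operatorname{sign}(g(y))\,\mathbf 1\{|V(y)|\le R\},\qquad x'=x-s\,\sigma(y)V(y).$$
*Then $\Pr[p(x')<0]\ge1-\alpha/20$.*

*Proof.* Set $\beta=\alpha/100$, $\theta=c\beta^q$, $\tau=c\beta\theta^2$, $R=C/\sqrt\beta$ and $s=2^{q+3}R/(\theta\varepsilon)$. By Fact 2.2 and Chebyshev's inequality, each of the events
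$$|g(y)|\ge\theta\|g\|,\qquad|g(x)-g(y)|\le\theta\|g\|/2,\qquad|p(x)|\le R,\qquad|V(y)|\le R$$
fails with probability at most $\beta$.

Since $2b>q$, we have $\partial_u^2p=0$. By Lemma 4.5(1) and the bound on $\delta$, the event
$$|p(x')-p(x)+s\kappa\,\sigma(y)g(x)|\le1$$
also fails with probability at most $\beta$. On all five events, $\sigma(y)g(x)\ge\theta\varepsilon/2$, so $p(x')\le R-4R+1<0$. ∎

Conditionally on $y$, the push translates $z$ by $v(y)=-s\sigma(y)V(y)/\sqrt\tau$, and $|v|\le B$. Hence
$$\mathbb EF(x')=\mathbb E[\ell\,F(x)],\qquad\text{where }\ \ell(y,z)=\exp\big(\langle v(y),z\rangle-|v(y)|^2/2\big). \tag{3}$$

*Proof of Lemma 4.3.* Let $V_i,v_i,\ell_i$ be the objects above for the pair $(p^{(i)},u^{(i)})$. Integrating over $z$ gives $\mathbb E\ell_i\ell_j=\mathbb E\exp\langle v_i,v_j\rangle$. Moreover,
$$|\langle v_i,v_j\rangle|\le B^2\min\{1,|\langle V_i,V_j\rangle|\}.$$
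For $i\ne j$, Lemma 4.5(2) gives $\|\langle V_i,V_j\rangle\|\le C\delta$. Splitting according to whether $|\langle V_i,V_j\rangle|\le\sqrt\delta$ and using Fact 2.2(1),
$$\mathbb E\ell_i\ell_j\le e^{B^2\sqrt\delta}+C\exp\big(B^2-c\delta^{-1/(2q)}\big)\le1+\alpha^2/200.$$
The last step holds when $\delta$ is at most a sufficiently high power of $\alpha\varepsilon$. The average $\bar\ell=\frac1L\sum_i\ell_i$ therefore satisfies
$$\|\bar\ell-1\|^2\le e^{B^2}/L+\alpha^2/200\le\alpha^2/100.$$

Let $S$ be the set where every $p^{(i)}$ is nonnegative. By Lemma 4.6 and (3), $\mathbb E[\ell_i\mathbf 1_S(x)]\le\alpha/20$ for every $i$. Thus $\gamma(S)\le\alpha/20+\alpha/10$. The same argument applies to the polynomials $-p^{(i)}$, and the two bounds sum to less than $\alpha$. ∎

#### 4.2.2 Proof of Lemma 4.4

We show that $|\langle p_j,\rho_j\rangle|\le Cc_0\varepsilon$ for each $j$, with $C$ independent of $c_0$. For $j\le k$ this is immediate, since $\|\rho_j\|=|\rho_j|_3\le\delta_{k+1}$.

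Fix $j>k$. For a symmetric tensor $A$ of order $j$, let $|A|_{(b)}$ be the operator norm of its flattening with $b$ column indices. Put
$$\mathcal N_b(A)=\max\Big\{|A|_3,\ |A|_{\mathcal D},\ \max_{k<b'<b}|A|_{(b')}\Big\}.$$
We construct symmetric tensors $A_{k+1}=\rho_j,\ A_{k+2},\dots,A_{j+1}=0$ such that, for $b\le j$,
$$\|A_b\|\le(1+2^q)^{b}\le C_0,\qquad\mathcal N_b(A_b)\le\delta_b,\qquad|\langle p_j,A_b-A_{b+1}\rangle|\le Cc_0\varepsilon,$$
where $C_0=(1+2^q)^q$. Summing the last inequality proves the lemma. The first two hold for $b=k+1$ by assumption. Suppose they hold for $A=A_b$, and put $a=j-b\le k$.

**Extracting regular factors.** Consider the $d^a\times d^b$ flattening of $A$. Let $g_1,\dots,g_M$ be its orthonormal left singular vectors with singular value above $\delta_{b+1}/2$. They are symmetric tensors, and $M\le4C_0^2/\delta_{b+1}^2$. If $a=0$, take $M=1$ and $g_1=1$ instead. Put $u_i=A\otimes_ag_i$.

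Every proper flattening of $u_i$ has norm at most $\delta_b$. To see this, write $\langle u_i,r\otimes r'\rangle=\langle A,g_i\otimes r\otimes r'\rangle$ for unit tensors $r,r'$. If both orders are at most $k$, this is bounded by $|A|_3$. Otherwise one of them has order $b'$ with $k<b'<b$, and it is bounded by $|A|_{(b')}$.

Also $|u_i|_{\mathcal D}\le|A|_{\mathcal D}\le\delta_b$. So the control assumption applies to $u_i/C_0$, and (1) gives
$$\|p_j\otimes_bu_i\|\le C_0\varepsilon_b. \tag{4}$$

**Removing them.** For $I\subseteq[j]$ of size $b$, let $X_{i,I}$ be the tensor product with $u_i$ on the indices $I$ and $g_i$ on the rest. Define the symmetric tensor
$$A_{b+1}=A-\sum_I\sum_iX_{i,I}.$$
Each inner sum is an orthogonal projection of $A$, so $\|A_{b+1}\|\le(1+2^q)\|A\|$. By (4),
$$|\langle p_j,A-A_{b+1}\rangle|\le2^qMC_0\varepsilon_b\le Cc_0\delta_{b+1}\le Cc_0\varepsilon.$$
If $b=j$, then $A_{b+1}=0$ and we are done.

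**Maintaining the invariant.** Suppose that $J\subseteq[j]$ meets $I$ but does not contain it. The flattening of $X_{i,I}$ along $J$ and its complement is the Kronecker product of a proper flattening of $u_i$ and a flattening of $g_i$. Its operator norm is therefore at most $\delta_b$. We apply this to each part of $\mathcal N_{b+1}$.

- For a test $r_1\otimes r_2\otimes r_3$, each factor occupies at most $k<b$ indices. So the index set of some factor meets $I$ without containing it, and $X_{i,I}$ contributes at most $\delta_b$.
- For a contraction with $w\in\mathcal D$ along a set $J$ with $|J|>k$, the sets $I$ and $J$ meet, because $|I|+|J|>q$. If $J\not\supseteq I$, the contribution is at most $\delta_b$ by the observation above. If $J\supseteq I$, it is at most $\|w\otimes_bu_i\|\le\delta_b$.
- For a flattening along $J$ with $k<|J|\le b$, every term with $I\ne J$ contributes at most $\delta_b$. If $|J|=b$, the remaining tensor $A-\sum_iX_{i,J}$ has flattening norm at most $\delta_{b+1}/2$, by the choice of the $g_i$.

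Hence $\mathcal N_{b+1}(A_{b+1})\le\delta_{b+1}/2+(1+2^qM)\delta_b$. This is at most $\delta_{b+1}$ when $c_0$ is small enough. ∎

### 4.3 From agreement to learning

We now prove the upper bounds of Theorem 1.2, following the finite-sample device outlined in [CCKL25]. Let $L=\lceil e^K\rceil$ be given by Theorem 4.1 for parameters $\alpha/2$ and $\varepsilon/2$. Let $\mathcal R$ consist of the intersections of at most $L$ sets of the form $\{\operatorname{sign}F=\pm1\}$ with $\deg F\le q$. Call a unit polynomial $p$ *consistent* if
$$\nu\{(x,\operatorname{sign}p(x)):x\in R\}\ge\gamma(R)-\frac{\alpha}{4L}\qquad\text{for all }R\in\mathcal R.$$
The class $\mathcal R$ has VC dimension $O(d^qL\log L)$. By uniform convergence for $\hat\gamma$, the target is consistent with probability $0.995$ once $n\ge d^q\,\mathrm{poly}(L/\alpha)$.

Take any $L$ consistent polynomials. Let $U_+$ be the set where at least one has sign $+1$, and define $U_-$ similarly. Divide $U_+$ into $L$ members of $\mathcal R$ according to the first polynomial with sign $+1$. Consistency gives $\nu(\mathbb R^d\times\{+1\})\ge\gamma(U_+)-\alpha/4$, and likewise for $-1$. By (2), the set where all the signs coincide has measure
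$$2-\gamma(U_+)-\gamma(U_-)\ge\alpha/2.$$

So the consistent polynomials form an $(\alpha/2,L)$-agreeing family. Theorem 4.1 provides a list $T'$ containing a PTF of error at most $\varepsilon/2$. Minimizing the empirical error over $T'$ on $O(\varepsilon^{-2}\log(2|T'|))$ trusted examples gives error at most $\varepsilon$, by Hoeffding's inequality. Enlarging $K$ completes the proof. ∎

### 4.4 Lower bounds

**Lemma 4.7.** *Let $0<\eta\le1/2$, $\varepsilon\le c\eta$ and $d\ge C$. Consider learners that succeed with probability at least $1/2$, given a training set of any size.*

1. *For $q\ge2$ and malicious noise rate $\eta$, a list learner needs $\exp(cd^k)$ hypotheses. A learner that outputs one hypothesis needs $cd^k/\eta$ trusted examples.*
2. *For $q\ge1$, if the adversary can instead flip the labels on a set of measure $\eta$, then $cd^q$ trusted examples are needed. The same holds for malicious noise of rate $1/2$.*

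*Proof.* Choose $M=\exp(cd^k)$ polynomials $r(x_2,\dots,x_d)$ of degree at most $k$ and norm one, with pairwise inner products in $[-1/2,1/2]$. Put
$$f_r=\operatorname{sign}\big(x_1^2/\eta^2+r^2/100-1\big).$$
For distinct $r,r'$ we have $\|r\pm r'\|\ge1$. By Fact 2.2, with probability at least $1/2$ both $|r|,|r'|\le10$ and $|r\pm r'|\ge c$. On this event, the thresholds $\eta\sqrt{1-r^2/100}$ and $\eta\sqrt{1-r'^2/100}$ for $|x_1|$ differ by at least $c\eta$. So the $f_r$ are pairwise more than $2\varepsilon$ apart.

All the $f_r$ equal $+1$ outside the slab $S=\{|x_1|\le\eta\}$, and $\gamma(S)\le\eta$. We apply the method of induced distributions [KL93]. The measure
$$(1-\eta)\big(\gamma\otimes\delta_{+1}+\gamma|_S\otimes\delta_{-1}\big)$$
has mass at most one. Complete it to a distribution $D$ with a fixed atom. For every $r$, $D$ dominates $1-\eta$ times the law of a clean example, so the adversary can make the training set i.i.d. from $D$.

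For uniformly random $r$, the training set is thus independent of $r$, and a list needs $M/2$ members. A trusted example carries at most $\eta$ bits of information about $r$, so Fano's inequality finishes part 1.

For part 2, take $\exp(cd^q)$ such polynomials of degree at most $q$, and put $f_r=\operatorname{sign}(x_1+\eta r)$. As before, these are pairwise $c\eta$-far. Each is within $\eta$ of $\operatorname{sign}(x_1)$, so the adversary can label every example by $\operatorname{sign}(x_1)$. With malicious rate $1/2$, it can make the labels uniformly random. In both cases Fano's inequality applies again. ∎

## 5 Efficient learning

We now prove Theorem 1.3. Section 5.1 computes a dictionary from the training set. Section 5.2 uses trusted examples to find a descent direction, and Section 5.3 combines the two. Asymptotic notation in this section hides dependence on $q,\eta,\varepsilon$. We count arithmetic operations, and treat convex quadratic programming and eigenvalue computations as polynomial-time primitives. The target is $f=\operatorname{sign}(p)$ with $\|p\|=1$.

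### 5.1 Computing a dictionary

**Lemma 5.1.** *For every $\varepsilon\in(0,1/2]$ there is $\delta=\delta(q,\eta,\varepsilon)>0$ with the following property. From $d^{O(1)}$ training examples, one can compute in polynomial time a dictionary of size $O(1)$ that, with probability $1-1/(500q)$, $(b,\varepsilon,\delta)$-controls $p$ for all $k<b\le q$.*

The proof needs the following approximation result, proved in Appendix A.2.

**Lemma 5.2.** *For every $\xi>0$ there is $t=t(q,\alpha,\varepsilon,\xi)$, independent of $d$ and $\delta$, such that every density $\ell$ in (3) is within $L^2$ distance $\xi$ of a nonnegative polynomial $\psi(y,z)$ of degree at most $t$.*

*Proof of Lemma 5.1.* By (2), one label has $\nu$-mass at most $1-\alpha/2$. Controlling $p$ is equivalent to controlling $-p$, so assume this label is $-1$. Let $\mu=\nu(\,\cdot\times\{-1\})$. Then $\mu\ge\mathbf 1_{p<0}\,\hat\gamma$. We write $\mu(\phi)$ for $\int\phi\,d\mu$.

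Take $s$ and $B$ from Lemma 4.6. Choose $\Lambda$ so that $4\Lambda^{-1/2}(e^{B^2/2}+1)\le\alpha/20$. Put $\xi=\alpha/(20(1+\sqrt{2\Lambda}))$, and take $t$ from Lemma 5.2.

**Regularity condition.** With the required probability, all polynomials $\phi$ of degree at most $t$ satisfy
$$\hat\gamma(\phi^2)\le2\|\phi\|^2,\qquad|\hat\gamma(\phi\mathbf 1_{p<0})-\gamma(\phi\mathbf 1_{p<0})|\le\Lambda^{-1/2}\|\phi\|. \tag{5}$$
Indeed, let $\Phi$ be the vector of orthonormal Hermite polynomials of degree at most $t$. Both $\|\hat\gamma(\Phi\Phi^\top)-I\|^2$ and $|(\hat\gamma-\gamma)(\Phi\mathbf 1_{p<0})|^2$ have expectation at most $C_td^{2t}/N$. Markov's inequality gives (5).

**The filter.** For weights $\pi:\operatorname{supp}\mu\to[0,1]$, let $G_\pi$ be the polynomial of degree at most $t$ with Hermite coefficient vector $\mu(\pi\Phi)$. Minimize the convex quadratic
$$\tfrac12\|G_\pi\|^2+\Lambda\,\mu(1-\pi),$$
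and let $G=G_\pi$ at a minimizer. Comparison with $\pi=0$ gives $\|G\|^2\le2\Lambda$. Output the dictionary of normalized Hermite tensors $\{G_j/\sqrt{2\Lambda}:j\le t\}$.

The derivative of the objective in $\pi(x)$ is $\mu(\{x\})(G(x)-\Lambda)$. So $G\ge\Lambda$ on $E=\{\pi<1\}$, and (5) gives $\hat\gamma(E)\le4/\Lambda$. By Cauchy–Schwarz and (5), every nonnegative $\phi$ of degree at most $t$ satisfies
$$\langle G,\phi\rangle=\mu(\pi\phi)\ge\hat\gamma(\phi\mathbf 1_{p<0})-\hat\gamma(\phi\mathbf 1_E)\ge\gamma(\phi\mathbf 1_{p<0})-4\Lambda^{-1/2}\|\phi\|. \tag{6}$$

**The dictionary controls $p$.** Suppose that $u$ is $\delta$-regular of order $b>k$, that $|u|_{\mathcal D}\le\delta$, and that $\|\partial_up\|\ge\varepsilon$. Construct $x'$ and $\ell$ as in Lemma 4.6 and (3), and take $\psi$ from Lemma 5.2. Then $\phi(x)=\mathbb E[\psi\mid x]$ is a nonnegative polynomial of degree at most $t$, with $\|\phi\|\le e^{B^2/2}+1$. By (3), (6) and Lemma 4.6,
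$$\mathbb EG(x')\ge\langle G,\phi\rangle-\xi\|G\|\ge\Pr[p(x')<0]-\frac{\alpha}{20}-\xi(1+\|G\|)\ge1-\frac{3\alpha}{20}.$$

On the other hand, $\mathbb EG(x)=\mu(\pi)\le1-\alpha/2$. By (1), $\|\partial_u^lG\|\le C_t\sqrt\Lambda\,\delta$ for every $l\ge1$. Lemma 4.5(1) therefore gives
$$\mathbb EG(x')\le1-\alpha/2+C_t\,s^t\sqrt\Lambda\,\delta.$$
The parameters $s,\Lambda,t$ do not depend on $\delta$, so this is a contradiction for small enough $\delta$. ∎

### 5.2 Finding a descent direction

**Lemma 5.3.** *Fix $\delta,\beta>0$ and a dictionary of $O(1)$ tensors of order $O(1)$. Let $\varphi:\mathbb R^d\to[-1,1]$, and let $\rho$ be its projection onto polynomials of degree at most $q$. Suppose that $\|\rho\|_*>\delta$. From $\widetilde O_{\delta,\beta}(d^{q/2})$ samples $(x,\varphi(x))$ with $x\sim\gamma$, one can efficiently compute $\hat\rho$ of degree at most $q$ such that, with probability $1-\beta$,*
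$$\langle\rho,\hat\rho\rangle-\tfrac12\|\hat\rho\|^2\ge\delta^2/16.$$
*For $q=1$, $O_{\delta,\beta}(1)$ samples suffice.*

*Proof.* We first find a space $\mathcal W$ of polynomials, of dimension $O_\delta(d^k)$, with $\|\Pi_{\mathcal W}\rho\|\ge\delta/2$. Note that $\|\rho\|\le1$.

**Dictionary tests.** For $w\in\mathcal D$ and $k<b\le j\le q$, flatten $w$ with $b$ column indices. Let $W$ be the span of the right singular vectors with singular value at least $\delta/2$, so $\dim W\le4/\delta^2$. If $\|w\otimes_b\rho_j\|>\delta$, then the projection of $\rho_j$ onto $W\otimes(\mathbb R^d)^{\otimes(j-b)}$ has norm at least $\delta/2$. This space has dimension $O_\delta(d^k)$.

**Product tests.** For $1\le a\le\min(j,k)$, let $A$ be the $d^a\times d^{j-a}$ flattening of $\rho_j$. Appendix A.3 shows that $\widetilde O_{\delta,\beta}(d^{q/2})$ samples give a symmetric matrix within $\delta^2/200$ of $AA^\top$ in operator norm. Let $W_{j,a}$ be the span of its eigenvectors with eigenvalue at least $\delta^2/100$, and put $W_{j,0}=\mathbb R$. For $q=1$ there is nothing to estimate.

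Since $\operatorname{tr}AA^\top\le1$, we have $\dim W_{j,a}\le200/\delta^2$. Moreover $|A^\top r|\le\delta/8$ for every unit $r\perp W_{j,a}$. Suppose that $\langle\rho_j,r_1\otimes r_2\otimes r_3\rangle>\delta$, where $r_i$ has order $a_i$. Projecting each factor onto its space loses at most $\delta/8$. So the projection of $\rho_j$ onto $W_{j,a_1}\otimes W_{j,a_2}\otimes W_{j,a_3}$ has norm at least $\delta/2$.

**Estimation.** Symmetrize all of these tensor spaces, regard them as spaces of polynomials, and let $\mathcal W$ be their sum. Symmetrization preserves inner products with $\rho_j$ and does not increase norms. Hence $\|\Pi_{\mathcal W}\rho\|\ge\delta/2$.

Using $m$ fresh samples, estimate the coefficients of $\varphi$ in an orthonormal basis of $\mathcal W$ by their empirical means. The result satisfies $\mathbb E\|\hat\rho-\Pi_{\mathcal W}\rho\|^2\le\dim\mathcal W/m$. For $m=O_{\delta,\beta}(d^k)$, the squared error is at most $\delta^2/8$ with probability $1-\beta/2$. Finally,
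$$\langle\rho,\hat\rho\rangle-\tfrac12\|\hat\rho\|^2=\tfrac12\|\Pi_{\mathcal W}\rho\|^2-\tfrac12\|\hat\rho-\Pi_{\mathcal W}\rho\|^2\ge\delta^2/16.\qquad∎$$

### 5.3 Combining ingredients: proof of Theorem 1.3

By Fact 2.2(2), $\mathbb E[|p|\mathbf 1_E]\ge c\varepsilon^{q+1}$ whenever $\gamma(E)\ge\varepsilon/2$. Let $\varepsilon'=c\varepsilon^{q+1}/4$, and start the parameters of Lemma 4.4 at $\delta_{q+1}=\varepsilon'$. For $b=q,\dots,k+1$, apply Lemma 5.1 with accuracy $\varepsilon_b$ to obtain $\delta_b\le\varepsilon_b$ and a dictionary. Let $\mathcal D$ be the union of these dictionaries, and put $\delta=\delta_{k+1}$.

Start with $P=0$, and repeat the following step $\lceil16/\delta^2\rceil$ times with fresh trusted examples. Put
$$\varphi=\frac{f}{1+e^{fP}},$$
which can be evaluated on a trusted example. Compute $\hat\rho$ by Lemma 5.3 and replace $P$ by $P+\hat\rho$. Choose $\beta$ so that these calls have total failure probability at most $0.001$.

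Suppose that the current $\operatorname{sign}(P)$ has error above $\varepsilon/2$. Let $\rho$ be the projection of $\varphi$ onto degree at most $q$. Then
$$\langle p,\rho\rangle=\mathbb E\frac{|p|}{1+e^{fP}}\ge\tfrac12\,\mathbb E\big[|p|\,\mathbf 1\{fP\le0\}\big]>\varepsilon'.$$
By Lemma 4.4, $\|\rho\|_*>\delta$, so Lemma 5.3 applies.

Consider the loss $\mathcal L(P)=\mathbb E\log(1+e^{-fP})$. The scalar logistic loss has second derivative at most $1$, so
$$\mathcal L(P+\hat\rho)\le\mathcal L(P)-\langle\rho,\hat\rho\rangle+\tfrac12\|\hat\rho\|^2\le\mathcal L(P)-\delta^2/16.$$
The loss is nonnegative and starts at $\log2<1$. It cannot fall by this much in every round, so some iterate has error at most $\varepsilon/2$. Another $O(1)$ trusted examples select an iterate of error at most $\varepsilon$.

There are $O(1)$ rounds, and every tensor has order $O(1)$. The claimed time and sample bounds follow. ∎

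## A Deferred proofs

### A.1 Proof of Lemma 4.5

Let $a_i=\partial/\partial y_i$ and $a_i^*=y_i-a_i$. For a symmetric tensor $w$ of order $n$, multiplication by $\langle w,H_n(y)\rangle$ is the normally ordered operator
$$\sum_{r=0}^n\binom nr\sum_{i_1,\dots,i_n}w_{i_1\dots i_n}\,a^*_{i_1}\cdots a^*_{i_{n-r}}\,a_{i_{n-r+1}}\cdots a_{i_n}.$$
This is the Wick product formula [Jan97]. On polynomials of degree at most $t$, the gradient $F\mapsto(a_iF)_i$ and the divergence $(F^i)_i\mapsto\sum_ia_i^*F^i$ have $L^2$ operator norm at most $\sqrt{t+1}$.

Let $\Psi=(\Psi^i)_{i\le d}$ be a tensor-valued polynomial in $(y,z)$ of degree at most $t$. Apply the formula to $V_i=\langle u(i,\cdot),H_{b-1}(y)\rangle$ in the sum $\sum_iV_i\Psi^i$. The $r$-th term takes $r$ gradients, contracts with $r+1$ indices of $u$, and takes $b-1-r$ divergences. For $r<b-1$, the middle step applies a proper flattening of $u$, which has norm at most $\delta$. Therefore
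$$\Big\|\sum_iV_i\Psi^i-\sum_i\partial_{u(i,\cdot)}\Psi^i\Big\|\le C_t\,\delta\|\Psi\|, \tag{7}$$
where the derivatives are in $y$. Taking $\Psi=V'$ proves part 2.

For part 1, put $D_lF=\langle(\nabla^lF)(x),V(y)^{\otimes l}\rangle$. Apply (7) to $\Psi=(\nabla^lF)(x)$. By the chain rule, contracting one index with $V$ gives $\kappa(\nabla^{l-1}\partial_uF)(x)$, up to a polynomial error of norm $C_t\delta\|F\|$. Contract the other indices with $V$, and use Hölder's inequality and Fact 2.2(1). This yields
$$\|D_lF-\kappa D_{l-1}\partial_uF\|\le C_t\delta\|F\|.$$
Since $\|\partial_uF\|\le C_t\|F\|$, induction gives $\|D_lF-\kappa^l\partial_u^lF(x)\|\le C_t\delta\|F\|$. Substitute this into the exact Taylor expansion $F(x+\lambda V)=\sum_{l\le t}\lambda^lD_lF/l!$. ∎

### A.2 Proof of Lemma 5.2

We have $\mathbb E\ell^4\le e^{6B^2}$, and $\|P^2-\ell\|\le\|P-\sqrt\ell\|_4\|P+\sqrt\ell\|_4$ for any $P$. So it suffices to approximate $\sqrt\ell$ in $L^4$ by a polynomial $P$ of bounded degree. Let $T_\omega$ be the Gaussian noise operator, which multiplies the degree-$j$ Hermite component by $\omega^j$. Below, "uniformly" means at a rate depending only on $q,\alpha,\varepsilon$.

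**Step 1: $\|\sqrt\ell-T_\omega\sqrt\ell\|_4\to0$ uniformly as $\omega\uparrow1$.** Let $(\tilde y,\tilde z)$ be an $\omega$-correlated copy of $(y,z)$. By Fact 2.2(2) and (3), a polynomial of degree at most $2q$ has the same sign at $y$ and $\tilde y$ with probability tending uniformly to one. Apply this to $g$ and to $R^2-|V|^2$. Then
$$\mathbb E|v(y)-v(\tilde y)|^2\le4B^2\Pr[\sigma(y)\ne\sigma(\tilde y)]+B^2\,\mathbb E|V(y)-V(\tilde y)|^2\to0.$$
Since $|v|\le B$, it follows that $\log\ell(y,z)-\log\ell(\tilde y,\tilde z)\to0$ uniformly in $L^2$. The uniform $L^8$ bound on $\sqrt\ell$ then gives $\sqrt{\ell(y,z)}-\sqrt{\ell(\tilde y,\tilde z)}\to0$ uniformly in $L^4$. Jensen's inequality completes this step.

**Step 2: approximating a smoothed function.** Fix $\omega\in(0,1)$. We show that, in any dimension, $T_\omega F$ is within $e_t\|F\|_4$ in $L^4$ of a polynomial of degree below $t$, where $e_t\to0$ depends only on $t$ and $\omega$. This is a qualitative form of the heat-smoothing argument in [MN14].

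By Stein's theorem on symmetric Markov semigroups [Ste70, Ch. III], the map $\zeta\mapsto T_{e^{-\zeta}}$ is a holomorphic family of contractions on $L^4$ in the sector $|\arg\zeta|<\pi/4$. The set
$$\Omega=\{0\}\cup\{e^{-\zeta}:|\arg\zeta|<\pi/4\}$$
is open and connected, and contains $[0,1)$. Near $w=0$, the Hermite series for $T_wF$ converges in $L^4$ by Fact 2.2(1).

Let $\chi$ have $\|\chi\|_{4/3}=1$ and annihilate all polynomials of degree below $t$. Then $w\mapsto\mathbb E[\chi\,T_wF]$ is holomorphic on $\Omega$, is bounded by $\|F\|_4$, and vanishes to order $t$ at zero. Let $e_t$ be the supremum of $|h(\omega)|$ over holomorphic functions $h$ on $\Omega$ that are bounded by one and vanish to order $t$ at zero. Montel's theorem and the identity theorem give $e_t\to0$. By Hahn–Banach, the $L^4$ distance from $T_\omega F$ to the polynomials of degree below $t$ is at most $e_t\|F\|_4$.

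Choose $\omega$ by Step 1, then choose $t$ by Step 2 with $F=\sqrt\ell$, and take $\psi=P^2$. ∎

### A.3 Estimating $AA^\top$ in Lemma 5.3

We use the following inequality [Tro16, Theorem I]. If $S$ is a sum of independent centered $d_1\times d_2$ random matrices $S_i$, then
$$\mathbb E\|S\|_{\rm op}^2\le C\log^2(d_1+d_2)\Big(\|\mathbb ESS^\top\|_{\rm op}+\|\mathbb ES^\top S\|_{\rm op}+\mathbb E\max_i\|S_i\|_{\rm op}^2\Big).$$

Let $Z_i$ be the $d^a\times d^{j-a}$ flattening of $\varphi(x_i)H_j(x_i)/\sqrt{j!}-\rho_j$. Put $\Delta=\frac1m\sum_{i\le m}Z_i$, where $m\ge d^a$. Since $|\varphi|\le1$, every tensor $X$ satisfies
$$\mathbb E\langle X,Z_i\rangle^2\le\|X\|^2,\qquad\|\langle X,Z_i\rangle\|_r\le2r^{q/2}\|X\|\quad(r\ge2).$$
Hence, for any fixed matrix $M$,
$$\|\mathbb EZ_iMM^\top Z_i^\top\|_{\rm op}\le\|M\|^2,\qquad\|\mathbb EM^\top Z_i^\top Z_iM\|_{\rm op}\le d^a\|M\|_{\rm op}^2,$$
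and $\mathbb E\max_i\|Z_iM\|^2\le C\log^q(2m)\,d^a\|M\|^2$. It follows that
$$\mathbb E\|\Delta M\|_{\rm op}^2\le\widetilde O\Big(\frac{\|M\|^2+d^a\|M\|_{\rm op}^2}{m}\Big). \tag{8}$$

Let $\Delta'$ come from an independent batch. We have $\mathbb E\|\Delta'\|^2\le d^j/m$, and (8) with $M=I$ gives $\mathbb E\|\Delta'\|_{\rm op}^2\le\widetilde O((d^{j-a}+d^a)/m)$. Now apply (8) with $M=A^\top$ and, conditionally on $\Delta'$, with $M=\Delta'^\top$:
$$\mathbb E\big\|(A+\Delta)(A+\Delta')^\top-AA^\top\big\|_{\rm op}^2\le\widetilde O\Big(\frac{d^a}{m}+\frac{d^j+d^{2a}}{m^2}\Big).$$
The matrices $A+\Delta$ and $A+\Delta'$ are empirical means, so we can compute their product and take its symmetric part. Since $j\le q$ and $2a\le q$, Markov's inequality gives any constant accuracy and confidence with $m=\widetilde O(d^{q/2})$. ∎
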